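# A Direct Proof of the Validity and Strength of Multi-Row Formulations for Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vielma, Ahmed and Nemhauser gave two multi-row formulations for a joint probabilistic constraint whose right-hand side has finitely many equally likely, nonnegative scenarios. They showed that both are valid and that the linear relaxation of the first projects onto the intersection of the convex hulls of the chosen groups of rows. We give a short, self-contained proof of these results. Validity follows from a cycle of three implications, and the convex hull property from wrapping intervals around circles and taking one average. No result from disjunctive programming or on extreme points is used.

*Keywords:* Mixed Integer Linear Programming, Probabilistic Constraints, Convex Hull Proofs, Systematic Sampling

## 1. Introduction

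This note concerns Mixed Integer Linear Programming (MILP) formulations of the set $Q:=\{x\in\mathbb R^d:\mathbb P(x\ge\xi)\ge1-\delta\}$. Throughout, $\delta\in(0,1)$ and $\xi$ has $S$ equally likely scenarios $\xi^1,\dots,\xi^S\in\mathbb R^d_+$. We write $[n]:=\{1,\dots,n\}$ and $k:=\lfloor\delta S\rfloor<S$. A point lies in $Q$ exactly when it violates at most $k$ of the inequalities $x\ge\xi^s$. Such a point is nonnegative, so $Q$ is the projection onto $x$ of the standard system [9]

$$\sum_{s=1}^S z_s\le k,\qquad z\in\{0,1\}^S,\qquad x\ge(1-z_s)\xi^s\quad\forall s\in[S].\tag{1}$$

The weakness of the Linear Programming (LP) relaxation of (1) has motivated several stronger formulations (see [4, 6] and the survey [5]). Küçükyavuz [4] used disjunctive programming to describe the convex hull for a single row. Vielma, Ahmed and Nemhauser [10] extended her approach to arbitrary groups of rows. Their main result consists of the validity of two formulations (Proposition 4 of [10]) and an exact description of the projected LP relaxation of the first (Proposition 5), which yields a hierarchy of relaxations (Corollary 6). The only proof we know is theirs. It combines Balas's theorem on unions of polyhedra [1], an integrality property of each polyhedron in the union, and the elimination of variables from larger formulations.

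We prove these three statements in full by working only with the constraints of the formulations themselves. The key step writes any solution of the LP relaxation as an explicit average of feasible points.

The tools for this step are not new. Wrapping consecutive intervals around a circle is Madow's systematic sampling [7], and it is also McNaughton's wrap-around rule in scheduling [8]. Certifying membership in a convex hull by sets of prescribed measure is Zuckerberg's method [11], which was simplified in [3] and extended in [2]. In particular, the routine *Match* of [2] performs such a wrap-around. Our contribution is to observe that one use of this construction replaces all the polyhedral steps of [10].

Section 2 recalls the formulations and gives the proofs. Section 3 compares them with the original argument, and Section 4 discusses their scope.

## 2. New Proofs

We keep the notation of [10]. For $D\subset[d]$, a subscript $D$ restricts a vector to the coordinates in $D$. Keeping only these rows of (1) gives

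$$Q^D:=\Big\{(x_D,z)\in\mathbb R^D\times\{0,1\}^S:\ \sum_{s=1}^S z_s\le k,\quad x_D\ge(1-z_s)\xi^s_D\ \ \forall s\in[S]\Big\}.$$

The scenarios violated by $g\in\mathbb R^D$ form the set $v_D(g):=\{s\in[S]:g\not\ge\xi^s_D\}$. The auxiliary variables are indexed by the finite set of nonnegative vectors

$$\tilde G_D:=\bigcup_{l=0}^k\Big\{g\in\prod_{j\in D}\{\xi^s_j\}_{s=1}^S:\ |v_D(g)|\le l,\quad |v_D(g-q)|>l\ \ \forall q\in\mathbb R^D_+\setminus\{\mathbf 0\}\Big\}.\tag{2}$$

From now on $\mathcal D$ is any family of subsets of $[d]$ whose union is $[d]$. Its members may overlap. The first formulation of [10] imposes the following *block* of constraints for each $D\in\mathcal D$, where $g$ ranges over $\tilde G_D$ and $s$ over $[S]$:

$$
\begin{align}
x_D&\ge\sum_g y^D_g\,g \tag{3a}\\
\sum_g y^D_g&=1 \tag{3b}\\
y^D_g&\in\{0,1\}&&\forall g \tag{3c}\\
0\le z^{D,g}_s&\le y^D_g&&\forall g,\ s \tag{3d}\\
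z^{D,g}_s&\ge y^D_g&&\forall g,\ s\in v_D(g) \tag{3e}\\
\sum_{s\notin v_D(g)}z^{D,g}_s&\le y^D_g\,(k-|v_D(g)|)&&\forall g \tag{3f}\\
z&=\sum_g z^{D,g} \tag{3g}\\
z&\in\{0,1\}^S. \tag{3h}
\end{align}
$$

The second formulation has no variables $z^{D,g}$. For each $D\in\mathcal D$ it imposes

$$\text{(3a)–(3c)},\qquad z\in\{0,1\}^S,\qquad\sum_{s=1}^Sz_s\le k,\qquad z_s\ge\sum_{g:\,s\in v_D(g)}y^D_g\quad\forall s.\tag{4}$$

LP relaxations replace $\{0,1\}$ by $[0,1]$. Whether or not $y$ is binary, (3d)–(3f) say exactly that for every $g$

$$0\le z^{D,g}_s\le y^D_g\ \ \forall s,\qquad z^{D,g}_s=y^D_g\ \ \forall s\in v_D(g),\qquad\sum_{s=1}^S z^{D,g}_s\le k\,y^D_g.\tag{5}$$

We first check that a block cuts off no feasible point.

**Proposition 1.** *Every $(x_D,z)\in Q^D$ extends to a solution of block $D$ of* (3).

*Proof.* Let $g$ be the componentwise maximum of the vectors $\xi^s_D$ with $z_s=0$. There is at least one such vector because $k<S$. Then $x_D\ge g$ and $z_s=1$ for all $s\in v_D(g)$, so $l:=|v_D(g)|\le k$.

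Let $q\ge\mathbf 0$ have some $q_j>0$, and choose $s$ with $z_s=0$ and $\xi^s_j=g_j$. The vector $g-q$ violates this scenario in addition to the $l$ scenarios violated by $g$. Hence $g\in\tilde G_D$.

Set $y^D_g=1$, $z^{D,g}=z$ and all other auxiliary variables to zero. Then (3a)–(3c), (5), (3g) and (3h) hold. □

**Proposition 2** (Proposition 4 of [10]). *Systems* (1), (3) *and* (4) *admit the same pairs $(x,z)$. In particular,* (3) *and* (4) *are valid formulations of $Q$.*

*Proof.* A solution of (1) extends to a solution of (3) by Proposition 1, because different blocks share no auxiliary variables.

A solution of (3) satisfies (4). Indeed, summing the last inequality of (5) over $g$ gives $\sum_s z_s\le k$, and dropping the terms with $s\notin v_D(g)$ from (3g) gives the lower bound on $z_s$.

A solution of (4) satisfies (1). Indeed, $\mathcal D$ covers $[d]$, and since all $g$ and $\xi^s$ are nonnegative, for every $D\in\mathcal D$ and $s\in[S]$ we have

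$$x_D\ \ge\sum_{g:\,s\notin v_D(g)}y^D_g\,g\ \ge\ \Big(1-\sum_{g:\,s\in v_D(g)}y^D_g\Big)\xi^s_D\ \ge\ (1-z_s)\,\xi^s_D.\qquad\square$$

The last two implications do not use the integrality of $y$, so both formulations remain valid when (3c) is relaxed to $y^D_g\in[0,1]$.

### 2.1. Formulation Strength

The convex hull property comes from reading (5) as a statement about arcs on a circle of length $y^D_g$.

**Proposition 3** (Proposition 5 of [10]). *A pair $(x,z)$ extends to a solution of the LP relaxation of* (3) *if and only if $(x_D,z)\in\operatorname{conv}(Q^D)$ for every $D\in\mathcal D$.*

*Proof.* Since blocks share no auxiliary variables, we may fix $D$ and drop it from their superscripts. The pairs $(x_D,z)$ that extend to the relaxed block form a convex set, which contains $Q^D$ by Proposition 1. It therefore contains $\operatorname{conv}(Q^D)$.

Conversely, take a solution of the relaxed block and let $r:=x_D-\sum_g y_g\,g\ge\mathbf 0$. For each $g$ with $y_g>0$, take a circle of length $y_g$ and lay half-open arcs of lengths $z^g_1,\dots,z^g_S$ end to end around it. The three conditions in (5) show, in order, that

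- no arc overlaps itself;
- arc $s$ is the whole circle if $s\in v_D(g)$;
- the arcs go around at most $k$ times, so no point lies in more than $k$ of them.

Label each point $t$ of this circle with $(g+r,Z(t))$, where $Z_s(t)$ is $1$ if $t$ lies in arc $s$ and $0$ otherwise. Every label belongs to $Q^D$. Indeed, $\sum_sZ_s(t)\le k$ and $g+r\ge\mathbf 0$, while $Z_s(t)=0$ forces $s\notin v_D(g)$ and hence $g+r\ge\xi^s_D$.

There are finitely many distinct labels, and the circles have total length $1$. Weighting each label by the length on which it occurs thus gives a convex combination of points of $Q^D$. Its value is

$$\Big(\sum_g y_g\,(g+r),\ \sum_g z^g\Big)=(x_D,z),$$

where the indices with $y_g=0$ contribute nothing by (5). □

**Corollary 4** (Corollary 6 of [10]). *Let $\mathcal D_1,\dots,\mathcal D_P$ be partitions of $[d]$, each refining the next, with $\mathcal D_P=\{[d]\}$. Let $H^p$ be the set of pairs $(x,z)$ that extend to the LP relaxation of* (3) *for $\mathcal D=\mathcal D_p$. Then*

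$$H^p=\{(x,z):(x_D,z)\in\operatorname{conv}(Q^D)\ \ \forall D\in\mathcal D_p\}$$

*and $H^1\supset\dots\supset H^P=\operatorname{conv}(Q^{[d]})$. The projection of $H^P$ onto $x$ is $\operatorname{conv}(Q)$.*

*Proof.* The formula for $H^p$ is Proposition 3. Deleting coordinates maps $Q^{D'}$ into $Q^D$ whenever $D\subset D'$, and it maps $Q^{[d]}$ onto $Q$. The remaining claims follow because linear maps commute with taking convex hulls. □

In [10] the last level is written $H^P=\operatorname{conv}(Q)$, with $Q$ standing for its representation (1) in the $(x,z)$ variables.

We illustrate both constructions on the data of Example 1 of [10].

**Example 1.** *Take $D=\{1,2\}$, $k=2$ and the scenarios $(0,20)$, $(10,10)$, $(20,0)$, $(30,30)$, in this order. For $x=(30,10)$ and $z=(1,0,0,1)$, the proof of Proposition 1 selects $g=(20,10)$.*

*Next consider the fractional solution with $x=(25,25)$, $z=(\frac12,\frac14,\frac12,\frac12)$ and*

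$$y_{(20,20)}=y_{(30,30)}=\tfrac12,\qquad z^{(20,20)}=(\tfrac14,0,\tfrac14,\tfrac12),\qquad z^{(30,30)}=(\tfrac14,\tfrac14,\tfrac14,0).$$

*Here $r=\mathbf 0$. On the circle of $(20,20)$, arcs 1 and 3 are opposite halves and arc 4 is the whole circle. On the circle of $(30,30)$, arcs 1 and 3 are the same half and arc 2 is the other half. So $(x,z)$ is the average of the four labels*

$$\big((20,20),(1,0,0,1)\big),\quad\big((20,20),(0,0,1,1)\big),\quad\big((30,30),(1,0,1,0)\big),\quad\big((30,30),(0,1,0,0)\big).$$

## 3. Comparison with the Original Proof

The convex hull property is obtained in [10] in four steps:

1. Write $Q^D$ as a union of mixed integer sets indexed by $\tilde G_D$.
2. Introduce a copy of $x$ for each set and apply Balas's theorem to the resulting larger system.
3. Invoke the integrality of $z$ at the extreme points of the LP relaxation of each set.
4. Show that eliminating the copies of $x$ loses no strength.

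Step 2 rests on a cited theorem, and step 3 on a standard fact that is not proved there. The validity of (3) and (4) is derived by two variable eliminations, starting from two descriptions of the sets in step 1.

In the present proof, Proposition 1 does the work of step 1. Steps 2–4, including the two results behind them, are replaced by the single average in Proposition 3, which also exhibits the convex combination. No larger formulation is built, so there is nothing to eliminate, and both validity statements come from the one cycle in Proposition 2.

Proposition 1 also repairs a small slip in step 1. The proof of Proposition 3 of [10] chooses $g$ by rounding each coordinate of $x$ down to a scenario value, and this point need not lie in $\tilde G_D$. In Example 1 it would be $(30,10)$, which violates the same two scenarios as the smaller point $(20,10)$. Choosing $g$ from $z$ avoids the problem, and the statement of that proposition is unaffected.

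## 4. Future Work

Like [10], we have assumed equally likely scenarios. Proposition 3 uses this when it turns a bound on the total length of the arcs into a bound on the number of arcs through each point. With unequal probabilities the cardinality constraint becomes a knapsack constraint, which wrapping need not preserve. It would be interesting to identify classes of probabilities for which a strengthened block admits an equally direct decomposition.
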